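\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\calK}{\mathcal K}
\newcommand{\calV}{\mathcal V}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

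\title{A Horospherical Brunn--Minkowski Inequality and Polynomial-Time Sampling for Sums of Horoconvex Functions in Hyperbolic Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Klein cutting-plane method of Zhang, Yang, Zhu, and Zhang carries the ellipsoid method to hyperbolic space $\HH^d$. We study the other half of algorithmic convexity, sampling and integration. In Euclidean space it rests on the Brunn--Minkowski inequality, whose geodesic form in $\HH^d$ loses a factor exponential in $d$. We prove a horospherical form with no loss: for $d\ge2$ and Busemann functions $b_i$ with at least two different centers,
\[
        c\longmapsto\vol\{x\in\HH^d: b_i(x)\le c_i\text{ for all }i\}
        \qquad\text{is log-concave.}
\]
The Euclidean Brunn--Minkowski inequality and the planar log-Brunn--Minkowski inequality are both limiting cases. Now let $f=f_1+\dots+f_N$ on a ball of radius $r$, with each $f_j$ horospherically convex. No strong convexity is assumed. We deduce that the probability measure proportional to $e^{-f}\vol$ has Poincar\'e constant at most
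\[
        2re^r\sinh r,
\]
independently of $d$ and $N$. If each $f_j$ is $M$-Lipschitz and has a first-order oracle, we sample this measure and estimate $\int e^{-f}$ to accuracy $\eps$ with a randomized algorithm using
\[
        \poly\bigl(d,N,1+r,\log(2+Mr),1/\eps\bigr)
\]
oracle calls and real-arithmetic operations. For convex bodies of bounded inner and outer radii, the curvature $1$ of horospheres is the exact threshold: with any smaller lower bound on the boundary curvature, volume estimation needs $e^{\Omega(d)}$ membership queries once the outer radius exceeds a constant. Other Hadamard manifolds are not treated.
\end{abstract}

\noindent\textbf{Key words.} hyperbolic space, horospherical convexity, Brunn--Minkowski inequality, Pr\'ekopa theorem, Poincar\'e inequality, sampling, volume computation

\smallskip
\noindent\textbf{MSC codes.} 52A55, 52A40, 68W20, 90C25, 53C21

\section{Motivation from algorithmic convexity and the hyperbolic setting}

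Euclidean convexity makes two tasks tractable,
\[
        \min_{u\in K}F(u)
        \qquad\text{and}\qquad
        \int_Ke^{-F(u)}\,du .
\]
The first needs separating halfspaces. The second \cite{DFK,AK} needs the Brunn--Minkowski inequality, which is equivalent to the log-concavity of
\begin{equation}\label{eq:euclid}
        c\longmapsto\vol\{u\in\R^d:a_i^{\mathsf T}u\le c_i,\ 1\le i\le n\}
\end{equation}
for bounded polytopes.

Zhang, Yang, Zhu, and Zhang \cite{ZYZZ} solve the first task in the hyperbolic space $\HH^d$ of curvature $-1$. They run one ellipsoid method in the Klein chart, where geodesic halfspaces are affine. The second task does not transfer in this way. Hyperbolic volume has Klein density
\[
        (1-|u|^2)^{-(d+1)/2},
\]
which is log-convex and varies by the factor $\cosh^{d+1}r$ on a ball of radius $r$. The loss is intrinsic. For two small congruent balls at distance $2r$, the set of geodesic midpoints has about $\cosh^{-(d-1)}r$ times their volume. The Bakry--\'Emery criterion \cite{BE} compensates for this only when $\nabla^2f\succeq(d-1)\Id$.

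We show that the loss disappears when the linear functions in \eqref{eq:euclid} are replaced by Busemann functions $b_\xi$, where $\xi\in S^{d-1}$ is a point at infinity. A \emph{horoball} is a set $\{b_\xi\le c\}$. A set is \emph{horoconvex} if it is an intersection of horoballs. A real function on a subset of $\HH^d$ is \emph{horoconvex} (horospherically convex \cite{CK,GLLN}) if it has the form
\begin{equation}\label{eq:hconvex}
        \sup_{i}\,\bigl(a_ib_{\xi_i}+\ell_i\bigr),
        \qquad a_i\ge0,\quad \ell_i\in\R .
\end{equation}
A real function of $(x,t)$, $t\in\R^k$, is \emph{jointly horoconvex} if it has this form with each $\ell_i$ an affine function of $t$. Throughout, $d\ge2$ and $B=\bar B(o,r)$ is a closed ball of radius $r>0$.

\begin{theorem}[horospherical Brunn--Minkowski and Pr\'ekopa theorems]\label{thm:bm}
\leavevmode
\begin{enumerate}
\item[(i)] Let $(\xi_i)_{i\in I}$ be a family of points at infinity, not all equal. For $c\in\R^I$ put
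\[
        K[c]=\{x\in\HH^d:b_{\xi_i}(x)\le c_i\text{ for all }i\in I\}.
\]
Then for all $c^0,c^1\in\R^I$ and $0<t<1$,
\[
        \vol K[(1-t)c^0+tc^1]\ \ge\ (\vol K[c^0])^{1-t}(\vol K[c^1])^{t}.
\]
\item[(ii)] If $K$ is compact and horoconvex and $f_1,\dots,f_N$ are jointly horoconvex on $K\times\R^k$, then
\[
        t\longmapsto\int_K\exp\Bigl(-\sum_{j=1}^Nf_j(x,t)\Bigr)\,d\vol(x)
\]
is log-concave on $\R^k$.
\end{enumerate}
\end{theorem}

The sum in (ii) matters. Horoconvexity is not preserved by addition \cite{CK}, and statistical potentials are usually sums. For example,
\[
        f(x)=\beta\sum_{j=1}^N\dist(x,p_j)^q,
        \qquad \beta>0,\quad q\ge1,
\]
gives the posterior of a Riemannian Laplace ($q=1$) or Gaussian ($q=2$) location parameter under a uniform prior. The next two theorems cover it for every $\beta$ and $N$.

\begin{theorem}[dimension-free Poincar\'e inequality]\label{thm:poincare}
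Let $K\subseteq B$ be horoconvex with positive volume, let $f$ be a finite sum of horoconvex functions on $K$, and let $\pi$ be the probability measure on $K$ proportional to $e^{-f}\vol$. Then every smooth $u:\HH^d\to\R$ satisfies
\[
        \Var_\pi(u)\le 2re^r\sinh r\int|\nabla u|^2\,d\pi .
\]
\end{theorem}

We say that a randomized algorithm \emph{$\eps$-solves} a finite measure if it returns a point whose law is within $\eps$ in total variation of the normalized measure, and a number that is within a factor $1\pm\eps$ of the total mass with probability at least $1-\eps$. Time counts oracle calls and operations on real numbers, including elementary functions and uniform random draws.

\begin{theorem}[sampling and integration]\label{thm:alg}
Let $f_1,\dots,f_N:B\to\R$ be horoconvex and $M$-Lipschitz. Suppose that an oracle returns the value and a Riemannian subgradient of each $f_j$ at any point of $B$. For $0<\eps<1$, Algorithm~\ref{alg:main} $\eps$-solves the measure $e^{-(f_1+\dots+f_N)}\vol$ on $B$ in time
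\[
        \poly\bigl(d,N,1+r,\log(2+Mr),1/\eps\bigr).
\]
\end{theorem}

For $\lambda=\tanh\sigma\in(0,1)$, call a set \emph{$\lambda$-convex} if it is an intersection of closed $\sigma$-neighborhoods of geodesic halfspaces. The boundary of such a neighborhood has all principal curvatures equal to $\lambda$. Geodesic convexity corresponds to $\lambda=0$ and horoconvexity to $\lambda=1$.

\begin{theorem}[boundary curvature $1$ is the threshold]\label{thm:threshold}
Consider bodies $K$ with $\bar B(o,r_0)\subseteq K\subseteq\bar B(o,r)$, given by a membership oracle.
\begin{enumerate}
\item[(i)] If $K$ is horoconvex, volume on $K$ can be $\eps$-solved in time $\poly(d,1+r,\log(2r/r_0),1/\eps)$.
\item[(ii)] For each $\lambda\in(0,1)$ there are $r_0,r,\gamma>0$ such that the following holds for all large $d$. A randomized algorithm that estimates the volume of every such $\lambda$-convex $K$ within a factor $2$, with probability at least $2/3$, makes at least $e^{\gamma d}$ queries in the worst case. Moreover, the uniform measure on some such $K$ has Poincar\'e constant at least $e^{\gamma d}$.
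\end{enumerate}
\end{theorem}

\begin{remark}[scope]
Curvature $-\kappa^2$ reduces to curvature $-1$ by rescaling, with radius $\kappa r$. Theorem~\ref{thm:alg} needs access to the individual summands, and we make no attempt to minimize the degree of its polynomial. Theorem~\ref{thm:poincare} needs only the existence of the decomposition. The main difficulty is Theorem~\ref{thm:bm}; Theorem~\ref{thm:threshold} is elementary and serves to explain the hypotheses.
\end{remark}

\section{Related work}

The starting point is \cite{ZYZZ}, which was motivated by the open problem of Criscitiello, Mart\'inez-Rubio, and Boumal \cite{CMB}. Hu and Simchi-Levi \cite{HSL} have since given a polynomial ellipsoid method on locally symmetric manifolds. Criscitiello \cite{Cr} and Wu et al.\ \cite{Wu} determined the deterministic dimension-free complexity of Lipschitz minimization in hyperbolic space. These results concern minimization. We use the method of \cite{ZYZZ} as a subroutine for integration.

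For sampling, Goyal and Shetty \cite{GS} treat convex sets in nonnegative curvature. Cheng, Zhang, and Sra \cite{CZS} analyze Riemannian Langevin algorithms under a dissipativity condition, and \cite{GW} bounds the mixing of a geodesic Metropolis walk in terms of an assumed isoperimetric constant. The general sources of isoperimetry are the Bakry--\'Emery criterion \cite{BE}, the interpolation inequality of Cordero-Erausquin, McCann, and Schmuckenschl\"ager \cite{CMS}, and Klartag's needle decomposition \cite{Kl}. In $\HH^d$ all three pay for the Ricci curvature $-(d-1)$. Theorem~\ref{thm:poincare} has the dimension-free form of the Euclidean Payne--Weinberger inequality \cite{PW}.

Horoconvex functions were introduced by Criscitiello and Kim \cite{CK} and independently by Goodwin, Lewis, L\'opez-Acedo, and Nicolae \cite{GLLN}. Both papers minimize sums of such functions at curvature-independent rates. Our results concern the same class of objectives.

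Two lines of work are closest to Theorem~\ref{thm:bm}. Assouline and Klartag \cite{AsK} prove a Brunn--Minkowski inequality in the hyperbolic plane in which points are averaged along horocycles, and Assouline \cite{As} extends it to complex hyperbolic space. That is a different operation from averaging the levels of horoballs. Li and Xu \cite{LX} define a $p$-sum of horoconvex bodies, for $1/2\le p\le2$, by combining the numbers $e^{pc_i}$ linearly. They conjecture sharp Brunn--Minkowski inequalities for it and prove special cases. Theorem~\ref{thm:bm} concerns the limit $p=0$, whose average is contained in each of their averages. It has the multiplicative form, and we do not claim their sharp form. We know of no earlier proof of it in general dimension. The exponent $p=0$ is that of the log-Brunn--Minkowski problem of B\"or\"oczky, Lutwak, Yang, and Zhang \cite{BLYZ}; see Section~\ref{sec:limits}. Berndtsson's complex Pr\'ekopa theorem \cite{Be} is an analogous statement for plurisubharmonic weights.

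Several techniques are borrowed. Colesanti \cite{Co} wrote the Brunn--Minkowski inequality as a second variation inequality, and Kolesnikov and Milman \cite{KM} prove such inequalities under a curvature-dimension condition by solving a Neumann problem. We follow that plan with a different Neumann problem and a weighted divergence identity, in the spirit of Obata \cite{Ob}, in which the Ricci term cancels. The passage from a Pr\'ekopa-type theorem to a Poincar\'e inequality follows Bobkov and Ledoux \cite{BL}. The use of one auxiliary level for each factor of a density goes back to Edwards and Sokal \cite{ES}.

\section{Hyperboloid model, Busemann functions, and Gans coordinates}

Write
\[
        \HH^d=\{x=(X_0,y)\in\R\times\R^d:X_0=\sqrt{1+|y|^2}\},
        \qquad o=(1,0),
\]
with the metric induced by $|dy|^2-dX_0^2$. Put $\varrho=\dist(o,\cdot)$, so that $X_0=\cosh\varrho$. The Busemann functions are
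\[
        b_\xi(x)=\log(X_0-\xi^{\mathsf T}y),\qquad \xi\in S^{d-1}.
\]
They satisfy the standard identities
\begin{equation}\label{eq:busemann}
        |\nabla b_\xi|=1,
        \qquad
        \nabla^2b_\xi=\Id-\nabla b_\xi\otimes\nabla b_\xi,
        \qquad
        \dist(x,p)=\sup_\xi\bigl(b_\xi(x)-b_\xi(p)\bigr).
\end{equation}
Hence horoconvex functions are geodesically convex. Balls are horoconvex sets, and nondecreasing convex functions of $\dist(\cdot,p)$ are horoconvex functions. Two horoballs with different centers have compact intersection, because
\[
        e^{b_\xi}+e^{b_{\xi'}}\ge(2-|\xi+\xi'|)X_0 .
\]

The Klein coordinate of $x$ is $y/X_0$. The vector $y$ itself is its \emph{Gans coordinate} \cite{Ga}.

\begin{lemma}[Gans chart]\label{lem:gans}
In the coordinate $y$, horoconvex sets are convex, $d\vol=dy/X_0$, and hyperbolic distance is at most Euclidean distance.
\end{lemma}

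\begin{proof}
The function $\sqrt{1+|y|^2}-\xi^{\mathsf T}y$ is convex. The metric has matrix $I-yy^{\mathsf T}/X_0^2\preceq I$, whose determinant is $X_0^{-2}$.
\end{proof}

\begin{remark}[why a change of chart does not suffice]
Lemma~\ref{lem:gans} makes $e^{b_\xi}$ convex, but $b_\xi$ itself only quasiconvex. Quasiconvexity is enough for one horoconvex function (Proposition~\ref{prop:single}). It is not preserved by sums, which is why Theorem~\ref{thm:bm} is needed.
\end{remark}

\section{A divergence identity without a Ricci term}

Let $w$ and $u$ be smooth functions on a domain in $\HH^d$. Set
\[
        h=e^w,\qquad m=\nabla w,\qquad
        E=\nabla^2w+m\otimes m-\Id,\qquad
        V=h^2\nabla u .
\]
Let $S$ be the symmetric part of the endomorphism $Y\mapsto\nabla_YV$, with Hilbert--Schmidt norm $|S|$. For a tangent vector $n$ put
\[
        Q(n)=|V|^2|n|^2-\ip Vn^2 .
\]
This is a positive semidefinite quadratic form in $n$.

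\begin{proposition}[weighted divergence identity]\label{prop:identity}
We have
\begin{equation}\label{eq:normal}
        \ip{SV}{m}=\ip{\nabla_VV}{m}+Q(m).
\end{equation}
If $\dv V=\alpha h$ for a constant $\alpha$, then
\begin{equation}\label{eq:identity}
        h\,\dv\bigl(h^{-1}SV\bigr)=|S|^2+(\tr E)|V|^2-E(V,V).
\end{equation}
If in addition $E\succeq0$, then $\dv(h^{-1}SV)\ge\alpha^2h/d$.
\end{proposition}

\begin{proof}
Since $\nabla_YV=2\ip mYV+h^2(\nabla^2u)Y$, the splitting into symmetric and skew parts is
\begin{equation}\label{eq:split}
        \nabla_YV=SY+\ip mYV-\ip VYm .
\end{equation}
Taking $Y=V$ gives
\begin{equation}\label{eq:SV}
        SV=\nabla_VV+|V|^2m-\ip mVV,
\end{equation}
and \eqref{eq:normal} follows.

Write $D=\dv V$ and $Q=Q(m)$. By \eqref{eq:split},
\[
        \tr\bigl((\nabla V)^2\bigr)=|S|^2-2Q,
        \qquad
        \ip{\nabla_mV}{V}=\ip{SV}m+Q .
\]
Every vector field satisfies $\dv(\nabla_VV)=\tr((\nabla V)^2)+\operatorname{Ric}(V,V)+\ip V{\nabla D}$. The three fields in \eqref{eq:SV} therefore have divergences
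\begin{align*}
        \dv(\nabla_VV)&=|S|^2-2Q-(d-1)|V|^2+\ip V{\nabla D},\\
        \dv(|V|^2m)&=|V|^2\Delta w+2\ip{SV}m+2Q,\\
        \dv(\ip mVV)&=\ip mVD+\nabla^2w(V,V)+\ip{SV}m-Q .
\end{align*}
Substituting $\nabla^2w=\Id-m\otimes m+E$ gives
\[
        |V|^2\Delta w-\nabla^2w(V,V)=(d-1)|V|^2-Q+(\tr E)|V|^2-E(V,V).
\]
Add the first two divergences and subtract the third. The terms $(d-1)|V|^2$ cancel, and the coefficient of $Q$ is $-2+2+1-1=0$. Thus
\[
        \dv(SV)-\ip{SV}m=|S|^2+(\tr E)|V|^2-E(V,V)+\ip V{\nabla D-Dm}.
\]
The left side is $h\dv(h^{-1}SV)$. If $D=\alpha h$, then $\nabla D=Dm$, which proves \eqref{eq:identity}. Finally, $E\succeq0$ implies $E\preceq(\tr E)\Id$, and $|S|^2\ge(\tr S)^2/d=\alpha^2h^2/d$.
\end{proof}

\begin{remark}[the role of the Klein model]
We have $hE=\nabla^2h-h\,\Id$. So $E\succeq0$ says exactly that $h/X_0$ is a convex function of the Klein coordinate. This is where the projective structure used in \cite{ZYZZ} enters the volume problem.
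\end{remark}

\section{Second variation and proof of the Brunn--Minkowski theorem}

Fix finitely many Busemann functions $b_1,\dots,b_n$ whose centers are not all equal, affine functions $c_i(t)$, and a number $p\ge1$. Smooth the intersection of the horoballs by setting
\[
        w_t=\frac1p\log\sum_{i=1}^ne^{p(b_i-c_i(t))},
        \qquad
        K_t=\{w_t\le0\},
        \qquad
        \calV(t)=\vol K_t .
\]

\begin{proposition}[smooth case]\label{prop:smooth}
If $\min w_0<0$ and $\min w_1<0$, then $\log\calV$ is concave on $[0,1]$.
\end{proposition}

\begin{proof}
The function $(x,t)\mapsto w_t(x)$ is geodesically convex on $\HH^d\times\R$. Hence $\min w_t<0$ for $t\in[0,1]$, and $0$ is a regular value of $w_t$. So $K_t$ is a compact convex domain with smooth boundary, and $\calV$ is smooth and positive.

Fix $t$. Write $w=w_t$, $K=K_t$, $\Sigma=\partial K$, and define $h,m,E$ as in the previous section. On $\Sigma$ we have $h=1$, and the outer unit normal is $\nu=m/|m|$. Introduce the probability weights and unit vectors
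\[
        \omega_i=e^{p(b_i-c_i(t)-w)},
        \qquad
        n_i=\nabla b_i .
\]
Differentiating $w$ and using \eqref{eq:busemann}, we get
\begin{equation}\label{eq:wfacts}
        m=\sum_i\omega_in_i,
        \qquad |m|\le1,
        \qquad
        E=(p-1)\Bigl(\sum_i\omega_i\,n_i\otimes n_i-m\otimes m\Bigr)\succeq0 .
\end{equation}

\emph{Step 1: a Neumann problem.} Define $\alpha$ by $\alpha\int_Kh=-\int_\Sigma\partial_tw_t/|m|$. This is the compatibility condition for
\[
        \dv(h^2\nabla u)=\alpha h\quad\text{in }K,
        \qquad
        \partial_\nu u=-\frac{\partial_tw_t}{|m|}\quad\text{on }\Sigma .
\]
The data are smooth and $K$ is connected, so there is a solution that is smooth up to the boundary. Put $V=h^2\nabla u$, extend it to a smooth compactly supported field on $\HH^d$, and let $\Phi_\tau$ be its flow.

\emph{Step 2: the derivatives of the volume.} Let $J_\tau$ be the Jacobian of $\Phi_\tau$, and let $\tilde w_\tau=w_{t+\tau}\circ\Phi_\tau$. Then
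\[
        \calV(t+\tau)=\int_{\{\tilde w_\tau\le0\}}J_\tau,
        \qquad
        J_\tau=1+\tau\dv V+\frac{\tau^2}2\dv\bigl((\dv V)V\bigr)+O(\tau^3).
\]
The boundary condition says that $\partial_\tau\tilde w_\tau|_{\tau=0}=\partial_tw_t+\ip mV$ vanishes on $\Sigma$. Put $W=\partial_\tau^2\tilde w_\tau|_{\tau=0}$. By the implicit function theorem, $\{\tilde w_\tau=0\}$ is a normal graph over $\Sigma$ of height $-\tau^2W/(2|m|)+O(\tau^3)$. Also
\[
        \int_K\dv(\alpha hV)=\alpha\int_\Sigma\ip V\nu=\alpha^2\int_Kh .
\]
Therefore
\begin{equation}\label{eq:variations}
        \calV'(t)=\alpha\int_Kh,
        \qquad
        \calV''(t)=\alpha^2\int_Kh-\int_\Sigma\frac W{|m|}.
\end{equation}

\emph{Step 3: the boundary term.} Fix $x\in\Sigma$ and let $\beta_i(\tau)=b_i(\Phi_\tau x)-c_i(t+\tau)$. Since $c_i$ is affine, \eqref{eq:busemann} gives
\[
        \beta_i''(0)=Q(n_i)+\ip{n_i}{\nabla_VV}.
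\]
The second derivative of $p^{-1}\log\sum_ie^{p\beta_i}$ is $\sum_i\omega_i\beta_i''$ plus $p$ times the $\omega$-variance of the $\beta_i'$. Drop the variance, apply Jensen's inequality to $Q$, and use \eqref{eq:normal}:
\[
        W\ge\sum_i\omega_iQ(n_i)+\ip m{\nabla_VV}
        \ge Q(m)+\ip m{\nabla_VV}
        =\ip{SV}m .
\]
Since $h=1$ on $\Sigma$, the divergence theorem and Proposition~\ref{prop:identity} give
\[
        \int_\Sigma\frac W{|m|}
        \ge\int_\Sigma\ip{SV}\nu
        =\int_K\dv(h^{-1}SV)
        \ge\frac{\alpha^2}d\int_Kh .
\]
With \eqref{eq:variations} this yields
\begin{equation}\label{eq:almost}
        \calV''(t)\le\frac{d-1}d\,\frac{\calV'(t)^2}{\int_Kh}.
\end{equation}

\emph{Step 4: the mean of $h$.} By \eqref{eq:wfacts}, $\Delta w=d-|m|^2+\tr E\ge d-1$. The function $1-h$ is nonnegative on $K$ and vanishes on $\Sigma$. Hence
\[
        0=\int_K\dv\bigl((1-h)m\bigr)
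        =\int_K\bigl((1-h)\Delta w-h|m|^2\bigr)
        \ge(d-1)\calV(t)-d\int_Kh .
\]
Thus $\int_Kh\ge\frac{d-1}d\calV(t)$. Inserting this in \eqref{eq:almost} gives $\calV\calV''\le(\calV')^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bm}]
(i) Put $c(t)=(1-t)c^0+tc^1$. We may assume that $K[c^0]$ and $K[c^1]$ have positive volume. Suppose first that $I$ has $n<\infty$ elements. Then
\[
        \Bigl\{\max_i\bigl(b_{\xi_i}-c_i(t)\bigr)\le-\frac{\log n}p\Bigr\}
        \subseteq K_t\subseteq K[c(t)].
\]
Horospheres have volume zero, so $\vol K_t\to\vol K[c(t)]$ as $p\to\infty$. For the same reason, $\min w_0$ and $\min w_1$ are negative for large $p$. Proposition~\ref{prop:smooth} gives the inequality in the limit.

For general $I$, fix $t$. By the Lindel\"of property, countably many of the horoballs already intersect in $K[c(t)]$. So $K[c(t)]$ is a decreasing intersection of compact sets, each defined by finitely many indices with centers not all equal. By the finite case, each of these sets has volume at least $(\vol K[c^0])^{1-t}(\vol K[c^1])^t$. Pass to the limit.

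(ii) By Fubini's theorem the integral equals
\[
        \int_{\R^N}e^{-\sum_jc_j}\,\vol\{x\in K:f_j(x,t)\le c_j\text{ for all }j\}\,dc .
\]
In the condition $f_j(x,t)\le c_j$, a term of \eqref{eq:hconvex} with $a_i>0$ contributes a horoball whose level is affine in $(t,c)$. A term with $a_i=0$ contributes a linear constraint on $(t,c)$. The horoballs defining $K$ have constant levels, and they have at least two centers if $K\ne\emptyset$. By (i), the integrand is log-concave in $(t,c)$. Marginals of log-concave functions on Euclidean space are log-concave \cite{Pr}.
\end{proof}

\section{The dimension-free Poincar\'e inequality}

For $z\in B$ let $\xi(z)$ be the point at infinity opposite to $z$ as seen from $o$, chosen arbitrarily if $z=o$. Put
\[
        L_z(x)=\varrho(z)\,b_{\xi(z)}(x)-\tfrac12\varrho(z)^2,
        \qquad
        \Gamma=\frac{e^r\sinh r}r\ge1 .
\]

\begin{lemma}[quadratic gap]\label{lem:gap}
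For $x,z\in B$ we have $L_x(x)=\frac12\varrho(x)^2$ and
\[
        L_z(x)\le\tfrac12\varrho(x)^2-\frac{\dist(x,z)^2}{2\Gamma}.
\]
\end{lemma}

\begin{proof}
Let $\tau=\varrho(x)$ and $s=\varrho(z)$. Let $\theta$ be the angle at $o$ between $x$ and $-\xi(z)$, and put $\eta=(1-\cos\theta)\sinh\tau$. Then
\[
        b_{\xi(z)}(x)=\log(e^\tau-\eta)\le\tau-e^{-\tau}\eta,
\]
with equality when $z=x$. This gives the first claim, and also
\[
        \tfrac12\tau^2-L_z(x)\ge\tfrac12(\tau-s)^2+se^{-\tau}\eta .
\]
The law of cosines reads $\cosh\dist(x,z)=\cosh(\tau-s)+\eta\sinh s$. The derivative of $v^2/2$ with respect to $\cosh v$ is $v/\sinh v\le1$. Hence
\[
        \tfrac12\dist(x,z)^2\le\tfrac12(\tau-s)^2+\eta\sinh s .
\]
Now use $\sinh s\le\Gamma se^{-\tau}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poincare}]
Let $\mu=2/r^2$ and
\[
        k_t(x)=\mu\sup_{z\in B}\bigl(L_z(x)+tu(z)\bigr),
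        \qquad
        Z(t)=\int_Ke^{-f-k_t}\,d\vol .
\]
The function $k_t(x)$ is jointly horoconvex. So $Z(t)Z(-t)\le Z(0)^2$ by Theorem~\ref{thm:bm}(ii).

By Lemma~\ref{lem:gap}, $k_0=\varrho^2/r^2$ on $B$. Taylor's formula gives
\[
        tu(z)\le tu(x)+|t||\nabla u(x)|\dist(x,z)+C|t|\dist(x,z)^2
\]
on $B\times B$, with $C$ depending on $u$. Combine this with Lemma~\ref{lem:gap} and maximize over the value of $\dist(x,z)$. Uniformly on $B$, as $t\to0$,
\[
        k_t\le k_0+\mu tu+\tfrac12\mu\Gamma t^2|\nabla u|^2+O(|t|^3).
\]
Let $\tilde\pi$ be the probability measure proportional to $e^{-k_0}\pi$. It follows that
\[
        \log\frac{Z(t)}{Z(0)}
        \ge-\mu t\int u\,d\tilde\pi
        +\frac{t^2}2\Bigl(\mu^2\Var_{\tilde\pi}(u)-\mu\Gamma\int|\nabla u|^2d\tilde\pi\Bigr)
        +O(|t|^3).
\]
Adding the inequalities for $t$ and $-t$ and letting $t\to0$ gives
\[
        \Var_{\tilde\pi}(u)\le\frac\Gamma\mu\int|\nabla u|^2\,d\tilde\pi .
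\]
Since $0\le k_0\le1$, passing from $\tilde\pi$ to $\pi$ costs at most a factor $e$, by the perturbation argument of \cite{HS} applied to $\Var(u)=\min_a\int(u-a)^2$. Finally $e\Gamma/\mu=\frac e2re^r\sinh r$.
\end{proof}

\begin{remark}[dependence on the radius]
Exponential growth in $r$ cannot be removed from this inequality. Take $K=B$, $f=0$, and a fixed $d\ge4$. The Klein coordinate $u=y_1/X_0$ has $|\nabla u|\le1/X_0$. As $r\to\infty$ its variance tends to $1/d$, while its energy is $O(e^{-2r})$. The algorithm below avoids this cost by making moves that are not local in $\HH^d$.
\end{remark}

\section{Euclidean integration and one horoconvex function}

We use four known results.

\begin{itemize}
\item[(K)] Let $g$ be geodesically convex and $M$-Lipschitz on a hyperbolic ball of radius $r$, with a first-order oracle. A point of the ball with value at most $\min g+\eta$ can be found in time $\poly(d,1+r,\log(2+Mr/\eta))$ \cite[Theorem 1.1]{ZYZZ}.
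\item[(V)] Let a convex body in $\R^k$ have a membership oracle, contain a known ball of radius $\delta$, and lie in a known ball of radius $R$. Lebesgue measure on it can be $\eps$-solved in time $\poly(k,\log(2R/\delta),1/\eps)$ \cite{DFK,KLS}.
\item[(R)] Let a convex body $P\subset\R^k$ lie between known concentric balls of radii $\delta\le1\le R$. Suppose that for any $c$ and $\eta>0$, in time polynomial in $\log(2+1/\eta)$, we can certify either $c\notin P$ or $\dist(c,P)\le\eta$. With $\poly(k,\log(2R/\delta))$ such tests, each of polynomially many digits, one finds an invertible affine map $T$ such that $T^{-1}P$ lies between the centered balls of radii $1$ and $(k+1)^2$ \cite[Sections 4.3--4.6]{GLS}.
\item[(M)] Let $\Psi$ be convex and $\Lambda$-Lipschitz on a cube of side $R$ in $\R^k$. A Metropolis walk on a grid of subcubes samples the density proportional to $e^{-\Psi}$, within $\eps$ in total variation, in $\poly(k,1+\Lambda R,1/\eps)$ steps \cite{AK}.
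\end{itemize}

In (M), the values of $\Psi$ enter only through acceptance probabilities. Estimates with additive error $\tau$ and failure probability $\tau$ change each transition by $O(\tau)$, so an inverse-polynomial $\tau$ suffices. The integral is then obtained in the usual way. With $J=\lceil1+\Lambda R\sqrt k\rceil$, each ratio $\int e^{-(j+1)\Psi/J}/\int e^{-j\Psi/J}$, $0\le j<J$, is the mean of $e^{-\Psi/J}$ under a density covered by (M), and this variable varies by at most a factor $e$. Below, errors $O(\eps)$ are absorbed by rescaling $\eps$.

\subsection{Convex potentials with approximate values}

\begin{lemma}\label{lem:noisy}
Let $A,R\ge1$, and let $G:\R^N\to[0,\infty)$ be convex with
\[
        G(z)\le A\quad(|z|\le1),
        \qquad
        G(z)\ge|z|/R-2\quad(z\in\R^N).
\]
Then $e^{-G}dz$ can be $\eps$-solved with $\poly(N,A,R,1/\eps)$ operations and estimates of $G$. Each estimate needs additive error and failure probability $1/\poly(N,A,R,1/\eps)$.
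\end{lemma}

\begin{proof}
The measure $e^{-G}dz$ is the marginal of $e^{-s}\,dz\,ds$ on the epigraph of $G$. If $v_N$ is the volume of the unit ball, the total mass is at least $v_Ne^{-A}$. The mass above height $H$ is at most
\[
        v_N\int_H^\infty(R(s+2))^Ne^{-s}\,ds .
\]
So for a polynomially bounded $H\ge A+2$, all but a fraction $\eps$ of the mass lies in
\[
        \calK=\{\Theta\le0\},
        \qquad
        \Theta(z,s)=\max\{G(z)-s,\ s-H\}.
\]
This convex body has polynomial diameter and contains the unit ball around $a=(0,A+1)$. Also $\Theta(a)\le-1$. Its gauge
\[
        \varphi(v)=\inf\{\gamma>0:a+(v-a)/\gamma\in\calK\}
\]
is convex and $1$-Lipschitz.

An estimate of $\Theta(v)$ within $\tau/2$ certifies $\Theta(v)>0$ or $\Theta(v)\le\tau$. In the first case $\varphi(v)>1$. In the second, convexity gives $\varphi(v)\le1+\tau$. Bisection along the ray from $a$ therefore evaluates $\varphi$ to inverse-polynomial accuracy on a cube of polynomial side containing $\calK$.

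Apply (M) on this cube to
\[
        \Psi=s+\Lambda(\varphi-1)_+,
        \qquad
        \Lambda=(N+1+H)/\eps .
\]
Dilating $\calK$ about $a$ by $1+\tau$ multiplies volumes by at most $e^{(N+1)\tau}$ and lowers $s$ by at most $H\tau$. Hence
\[
        \int e^{-\Psi}
        \le\int_0^\infty\Lambda e^{-\Lambda\tau}\Bigl(\int_{\{\varphi\le1+\tau\}}e^{-s}\Bigr)d\tau
        \le\frac1{1-\eps}\int_\calK e^{-s}.
\]
Since $\Psi=s$ on $\calK$, the measure $e^{-\Psi}$ on the cube and the measure $e^{-s}$ on the epigraph differ by a fraction $O(\eps)$ of their mass.
\end{proof}

\subsection{One horoconvex function}

Let $g:B\to\R$ be horoconvex and $M$-Lipschitz, with $M>0$. Put
\begin{equation}\label{eq:A}
        \delta=\tfrac12\min\{1,r,1/M\},
        \qquad
        A=2+dr+d\log(r/\delta),
\end{equation}
and let $B_k=\bar B(o,\min\{k,r\})$ for $1\le k\le\lceil r\rceil$. Given $x\in B_k$, move it a distance $\min\{\delta,\varrho(x)\}$ toward $o$. The ball of radius $\delta$ around the new point lies in $B_k\cap\{g\le g(x)+1\}$. Since $t\le\sinh t\le te^t$, its volume is at least $e^{-dr}(\delta/r)^d\vol B$. Therefore
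\begin{equation}\label{eq:laplace}
        e^{-\min g-A}\le\frac1{\vol B}\int_Be^{-g}\,d\vol\le e^{-\min g}.
\end{equation}

\begin{proposition}\label{prop:single}
Given a first-order oracle for $g$, the measure $e^{-g}\vol$ on $B$ can be $\eps$-solved in time $\poly(d,1+r,\log(2+Mr),1/\eps)$.
\end{proposition}

\begin{proof}
Use (K) to find $x_k\in B_k$ with $\gamma_k:=g(x_k)\le\min_{B_k}g+1$. Let $n=\lceil A+\log(1/\eps)\rceil$, and define
\[
        K_{ik}=B_k\cap\{g\le\gamma_k+i\}\quad(1\le i\le n),
        \qquad
        q=\sum_{i,k}e^{-\gamma_k-i-k}\,\mathbf 1_{K_{ik}}.
\]
By Lemma~\ref{lem:gans}, each $K_{ik}$ is convex in the Gans chart. It contains a known Euclidean ball of radius $\delta$ and lies in $\{|y|\le\sinh r\}$. Applying (V) to these bodies solves the mixture $q\,dy$ to any inverse-polynomial accuracy.

The target density is $\psi=e^{-g}/X_0$, and $e^{-g-\varrho}\le\psi\le2e^{-g-\varrho}$. On $K_{ik}$ we have $\gamma_k+i\ge g$ and $k\ge\varrho$. Summing two geometric series gives $q\le3\psi$.

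Conversely, suppose $g(x)\le\min g+n$. Take $k=\max\{1,\lceil\varrho(x)\rceil\}$ and $i=\max\{1,\lceil g(x)-\gamma_k\rceil\}$. Then $i\le n$, $x\in K_{ik}$, $k\le\varrho(x)+1$, and $\gamma_k+i\le g(x)+2$. Hence
\[
        \psi(x)\le2e^3q(x)\le41q(x).
\]
By \eqref{eq:laplace}, the remaining points carry at most a fraction $\eps$ of $\int\psi$.

It therefore suffices to solve $\tilde\psi=\min\{\psi,41q\}$. On the support of $q$, the ratio $\tilde\psi/(41q)$ is computable and lies in $[1/123,1]$. Rejection sampling from $q$ gives a sample, and averaging this ratio over samples from $q$ gives the integral.
\end{proof}

\section{The level-sampling algorithm}

Let $f=f_1+\dots+f_N$ be as in Theorem~\ref{thm:alg}. Adding a zero summand if necessary, assume $N\ge2$. For a vector of levels $c\in\R^N$ put
\[
        g_c(x)=2N\max\{0,\ f_1(x)-c_1,\ \dots,\ f_N(x)-c_N\}.
\]
This is a single horoconvex function, with Lipschitz constant $2NM$. Let $A$ be given by \eqref{eq:A} for this constant. Define
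\[
        U(c)=\sum_jc_j-\log\Bigl(\frac1{\vol B}\int_Be^{-g_c}d\vol\Bigr),
        \qquad
        U_0(c)=\sum_jc_j+\min_Bg_c .
\]

\begin{proposition}[the law of the levels is log-concave]\label{prop:levels}
For every $x\in B$,
\begin{equation}\label{eq:marginal}
        \int_{\R^N}e^{-\sum_jc_j-g_c(x)}\,dc=2e^{-f(x)}.
\end{equation}
The functions $U$ and $U_0$ are convex, and $U_0\le U\le U_0+A$.
\end{proposition}

\begin{proof}
We have
\[
        e^{-g_c(x)}=\int_0^\infty2Ne^{-2Ns}\,\mathbf 1\{c_j\ge f_j(x)-s\text{ for all }j\}\,ds .
\]
So the left side of \eqref{eq:marginal} equals $\int_0^\infty2Ne^{-2Ns}e^{Ns-f(x)}ds=2e^{-f(x)}$. The function $g_c(x)$ is jointly horoconvex in $(x,c)$, so $U$ is convex by Theorem~\ref{thm:bm}(ii). It is also geodesically convex on $B\times\R^N$, so $U_0$ is convex. The last claim is \eqref{eq:laplace}.
\end{proof}

Values of $U$ can only be estimated by sampling. Values of $U_0$ can be computed to many digits by Klein cutting planes. The algorithm uses $U_0$ to choose coordinates in which rough values of $U$ are enough.

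\begin{algorithm}[level sampling]\label{alg:main}
\leavevmode
\begin{enumerate}
\item By (K), find $x^0\in B$ with $f(x^0)\le\min f+1$. Put $c^0=(f_j(x^0))_j$.
\item Apply (R) to $P=\{c:U_0(c)\le f(x^0)+1\}$, evaluating $U_0$ by (K). Let $T$ be the resulting affine map.
\item Apply Lemma~\ref{lem:noisy} to
\[
        G(z)=U(Tz)-f(x^0)+1,
\]
estimating $U$ by Proposition~\ref{prop:single}. Obtain a point $z$ and an estimate $\hat I$ of $\int e^{-G}$.
\item Draw $\hat x$ from $e^{-g_{Tz}}\vol$ by Proposition~\ref{prop:single}. Return
\[
        \hat x
        \qquad\text{and}\qquad
        \tfrac12\vol(B)\,|\det T|\,e^{1-f(x^0)}\,\hat I .
\]
\end{enumerate}
\end{algorithm}

\section{Proof of the sampling theorem}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Consider the measure $e^{-\sum_jc_j-g_c(x)}\,dc\,d\vol(x)$ on $\R^N\times B$. Its $c$-marginal is $\vol(B)e^{-U}dc$. Its conditional law given $c$ is proportional to $e^{-g_c}\vol$. By \eqref{eq:marginal}, its $x$-marginal is $2e^{-f}\vol$. So exact subroutines would give an exact sample and the exact integral, and accuracy $\eps$ in Steps 3 and 4 gives error $O(\eps)$. It remains to check the hypotheses of Steps 2 and 3.

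\emph{Step 2.} For $x\in B$ put $v_j=c_j-f_j(x)$. Then
\[
        \sum_jc_j+g_c(x)\ge f(x)+\sum_jv_j+2\sum_j(-v_j)_+=f(x)+\|v\|_1 .
\]
Since $|f_j(x)-c_j^0|\le2Mr$, it follows that
\[
        U_0(c)\ge\min f+\bigl(\|c-c^0\|_1-2NMr\bigr)_+ .
\]
Moreover $U_0(c^0)\le f(x^0)$, and $U_0$ is $3N$-Lipschitz. So $P$ lies between the balls around $c^0$ of radii $1/(3N)$ and $2+2NMr$.

Computing $U_0(c)$ within $\eta/2$ by (K) certifies $c\notin P$ or $U_0(c)\le f(x^0)+1+\eta$. In the second case $c^0+(c-c^0)/(1+\eta)\in P$ by convexity, so $\dist(c,P)\le\eta(2+2NMr)$. Thus (R) applies, at a cost polynomial in $d$, $N$, $1+r$ and $\log(2+Mr)$.

\emph{Step 3.} Put $G_0(z)=U_0(Tz)-f(x^0)+1$ and $R=2(N+1)^2$. By Proposition~\ref{prop:levels}, $G$ and $G_0$ are convex, and
\[
        0\le G_0\le G\le G_0+A .
\]
The set $\{G_0\le2\}=T^{-1}P$ lies between the centered balls of radii $1$ and $R/2$. In particular $G\le A+2$ on the unit ball.

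The point $z^0=T^{-1}c^0$ has $G_0(z^0)\le1$ and $|z^0|\le R/2$. Also $G_0\ge2$ at distance $R$ from $z^0$. By convexity, $G_0(z)\ge|z-z^0|/R$ whenever $|z-z^0|\ge R$. Together with $G_0\ge0$, this gives $G(z)\ge|z|/R-2$ for all $z$.

Lemma~\ref{lem:noisy} therefore applies with parameters $A+2$ and $R$. Each estimate of $G$ is one call to Proposition~\ref{prop:single} at inverse-polynomial accuracy, and the cost of that call does not depend on $c$. Since
\[
        A=O\bigl(d\,(r+\log(2+NMr))\bigr),
\]
the total time is as stated.
\end{proof}

\section{Limiting regimes}\label{sec:limits}

Theorem~\ref{thm:bm} connects two known inequalities. Nothing in this section is used in the proofs.

At small scale, put $y=\eta u$ and replace $c$ by $\eta c$. As $\eta\downarrow0$,
\[
        b_\xi/\eta\to-\xi^{\mathsf T}u,
        \qquad
        \eta^{-d}\,d\vol\to du .
\]
For bounded polytopes this gives the log-concavity of \eqref{eq:euclid}, that is, the Euclidean Brunn--Minkowski inequality.

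At large scale, put $y=e^Ru$ and replace each $c_i$ by $c_i+R$. For finitely many centers, not all equal, monotone convergence as $R\to\infty$ shows that
\[
        c\longmapsto\int_{\{u\,:\ |u|-\xi_i^{\mathsf T}u\le e^{c_i}\ \forall i\}}\frac{du}{|u|}
\]
is log-concave. For $d=2$, identify $\R^2$ with $\mathbb C$ and write $u=\zeta^2$, $\xi_i=\eta_i^2$. Then $du/|u|$ is a constant multiple of area in $\zeta$, and the constraints become the symmetric strips
\[
        2\bigl(\operatorname{Im}\zeta\bar\eta_i\bigr)^2\le e^{c_i}.
\]
So the area of an intersection of symmetric strips is log-concave in the logarithms of their widths. This is the planar log-Brunn--Minkowski inequality of \cite{BLYZ}.

\section{Why horoballs are needed}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
(i) The sets $K\cap B_k$ are convex in the Gans chart and contain $\{|y|\le\min(r_0,1)\}$. The function $\sum_ke^{-k}\mathbf 1_{K\cap B_k}$ is within absolute constant factors of $\mathbf 1_K/X_0$. Apply (V) and rejection sampling as in Proposition~\ref{prop:single}.

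(ii) Let $\lambda=\tanh\sigma$ and $a=\sinh\sigma$. If $|v|^2-v_0^2=1$, then
\begin{equation}\label{eq:nbhd}
        \{v^{\mathsf T}y-v_0X_0\le a\}
\end{equation}
is the $\sigma$-neighborhood of the geodesic halfspace $\{v^{\mathsf T}y\le v_0X_0\}$. Split $y=(y',y'')\in\R^k\times\R^{d-k}$. Intersecting the sets \eqref{eq:nbhd} with $v_0=1$ and $v=(0,\sqrt2\,\omega)$, $|\omega|=1$, gives the tube
\[
        \mathcal T=\{\sqrt2\,|y''|-X_0\le a\}=\{|y''|\le\chi(|y'|)\},
        \qquad
        \chi(s)=\sqrt2\,a+\sqrt{1+a^2+s^2}.
\]
Its width increases strictly with $|y'|$. The halfspaces $\{\omega^{\mathsf T}y'\le a\}$, $|\omega|=1$, also have the form \eqref{eq:nbhd}.

For $k\ge2$ and a unit vector $\theta\in\R^k$, define
\[
        C_0=\{|y'|\le a\},
        \qquad
        C_\theta=\bigcap_{|\omega|=1,\ \omega^{\mathsf T}\theta\le1/6}\{\omega^{\mathsf T}y'\le a\}
        =\operatorname{conv}(C_0\cup\{6a\theta\}).
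\]
Let $K_0$ and $K_\theta$ be the parts of $\mathcal T$ lying over $C_0$ and $C_\theta$. They are $\lambda$-convex and contain $\bar B(o,\sigma)$. They lie in a ball $\bar B(o,r)$ with $r$ depending only on $\lambda$.

The set $C_\theta$ contains the ball of radius $a/2$ around $3a\theta$. By Lemma~\ref{lem:gans},
\[
        \frac{\vol K_\theta}{\vol K_0}
        \ge\frac{2^{-k}}{\cosh r}\Bigl(\frac{\chi(2a)}{\chi(a)}\Bigr)^{d-k}.
\]
Take $k=\lfloor\beta d\rfloor$ with a small $\beta=\beta(\lambda)>0$. Then this ratio exceeds $4$ for large $d$.

Every point of $K_\theta\setminus K_0$ satisfies $\theta^{\mathsf T}y'>|y'|/6$. For a fixed point and a uniformly random $\theta$, this has probability at most $e^{-k/72}$, by the standard bound for spherical caps. Run an algorithm making at most $n$ queries on $K_0$ and on $K_\theta$, with the same random choices. The two runs coincide except with probability $ne^{-k/72}$. A correct algorithm gives different outputs with probability at least $1/3$. So $n\ge e^{k/72}/3$.

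For the Poincar\'e constant, take $k=1$ and the body $K_0$. The slab $|y'|\le a/3$ carries at most the fraction
\[
        \cosh r\,\bigl(\chi(a/3)/\chi(2a/3)\bigr)^{d-1}
\]
of its volume. Take a fixed smooth odd function of $y'$ that equals $1$ for $y'\ge a/3$. Its variance tends to $1$. Its gradient is supported in the slab and is bounded independently of $d$, since $|\nabla y'|^2=1+y'^2$. Its energy is therefore exponentially small.
\end{proof}

\section{Conclusion}

Hyperbolic volume is log-concave in the levels of horoballs. The proof combines the identity
\[
        h\dv(h^{-1}SV)=|S|^2+(\tr E)|V|^2-E(V,V)
\]
with an estimate for the mean of $h$. These give
\[
        \calV''\le\frac{d-1}d\,\frac{(\calV')^2}{\int_Kh},
        \qquad
        \int_Kh\ge\frac{d-1}d\,\calV,
\]
and the two dimensional factors cancel. For sums of horoconvex functions on a ball, the consequences are a dimension-free Poincar\'e inequality and, given Lipschitz summands with first-order oracles, polynomial-time sampling and integration.

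The identity uses constant curvature, through the Hessian of Busemann functions and the value of the Ricci tensor. We do not know whether the results extend to positive definite matrices or to general Hadamard manifolds. We also leave open whether an oracle for the sum $f$ alone allows sampling in time polynomial in both $d$ and $r$.

\begin{thebibliography}{99}\small
\bibitem{AK} D.~Applegate and R.~Kannan. Sampling and integration of near log-concave functions. \emph{STOC}, 1991.
\bibitem{As} R.~Assouline. Curvature-dimension for autonomous Lagrangians. Preprint, 2024.
\bibitem{AsK} R.~Assouline and B.~Klartag. Horocyclic Brunn--Minkowski inequality. \emph{Adv. Math.} 436, 2024.
\bibitem{BE} D.~Bakry and M.~\'Emery. Diffusions hypercontractives. \emph{S\'eminaire de Probabilit\'es XIX}, 1985.
\bibitem{Be} B.~Berndtsson. Prekopa's theorem and Kiselman's minimum principle for plurisubharmonic functions. \emph{Math. Ann.} 312, 1998.
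\bibitem{BL} S.~Bobkov and M.~Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.} 10, 2000.
\bibitem{BLYZ} K.~B\"or\"oczky, E.~Lutwak, D.~Yang, and G.~Zhang. The log-Brunn--Minkowski inequality. \emph{Adv. Math.} 231, 2012.
\bibitem{CZS} X.~Cheng, J.~Zhang, and S.~Sra. Efficient sampling on Riemannian manifolds via Langevin MCMC. \emph{NeurIPS}, 2022.
\bibitem{Co} A.~Colesanti. From the Brunn--Minkowski inequality to a class of Poincar\'e-type inequalities. \emph{Commun. Contemp. Math.} 10, 2008.
\bibitem{CMS} D.~Cordero-Erausquin, R.~McCann, and M.~Schmuckenschl\"ager. A Riemannian interpolation inequality \`a la Borell, Brascamp and Lieb. \emph{Invent. Math.} 146, 2001.
\bibitem{Cr} C.~Criscitiello. Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815.
\bibitem{CK} C.~Criscitiello and J.~Kim. Horospherically convex optimization on Hadamard manifolds, Part I: Analysis and algorithms. arXiv:2505.16970.
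\bibitem{CMB} C.~Criscitiello, D.~Mart\'inez-Rubio, and N.~Boumal. Open problem: Polynomial linearly-convergent method for g-convex optimization? \emph{COLT}, 2023.
\bibitem{DFK} M.~Dyer, A.~Frieze, and R.~Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. \emph{J. ACM} 38, 1991.
\bibitem{ES} R.~Edwards and A.~Sokal. Generalization of the Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm. \emph{Phys. Rev. D} 38, 1988.
\bibitem{Ga} D.~Gans. A new model of the hyperbolic plane. \emph{Amer. Math. Monthly} 73, 1966.
\bibitem{GLLN} A.~Goodwin, A.~Lewis, G.~L\'opez-Acedo, and A.~Nicolae. A subgradient splitting algorithm for optimization on nonpositively curved metric spaces. Preprint, 2024.
\bibitem{GS} N.~Goyal and A.~Shetty. Sampling and optimization on convex sets in Riemannian manifolds of non-negative curvature. \emph{COLT}, 2019.
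\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 2nd edition, 1993.
\bibitem{HS} R.~Holley and D.~Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. \emph{J. Stat. Phys.} 46, 1987.
\bibitem{HSL} H.~Hu and D.~Simchi-Levi. A polynomial linearly-convergent ellipsoid search algorithm for Riemannian optimization on locally symmetric manifolds. arXiv:2612.25727.
\bibitem{KLS} R.~Kannan, L.~Lov\'asz, and M.~Simonovits. Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. \emph{Random Structures Algorithms} 11, 1997.
\bibitem{Kl} B.~Klartag. Needle decompositions in Riemannian geometry. \emph{Mem. Amer. Math. Soc.} 249, 2017.
\bibitem{KM} A.~Kolesnikov and E.~Milman. Poincar\'e and Brunn--Minkowski inequalities on the boundary of weighted Riemannian manifolds. \emph{Amer. J. Math.} 140, 2018.
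\bibitem{LX} H.~Li and B.~Xu. Hyperbolic $p$-sum and horospherical $p$-Brunn--Minkowski theory in hyperbolic space. Preprint, 2022.
\bibitem{GW} Mixing of geodesic walk Metropolis on Riemannian manifolds. arXiv:2612.42045.
\bibitem{Ob} M.~Obata. The conjectures on conformal transformations of Riemannian manifolds. \emph{J. Differential Geom.} 6, 1971.
\bibitem{PW} L.~Payne and H.~Weinberger. An optimal Poincar\'e inequality for convex domains. \emph{Arch. Rational Mech. Anal.} 5, 1960.
\bibitem{Pr} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 1973.
\bibitem{Wu} W.~Wu, H.~Zhang, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Geodesically convex optimization in hyperbolic space: Matching lower bounds. arXiv:2610.12184.
\bibitem{ZYZZ} Y.~Zhang, Y.~Yang, Y.~Zhu, and W.~Zhang. One-shot Klein cutting planes for Lipschitz geodesically convex optimization in hyperbolic space. arXiv:2605.17540.
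\end{thebibliography}

\end{document}
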